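# Dissecting the Hessian after Initialization: Decoupling and the Eigengap During Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) conjectured that a layer-wise Hessian is close to the Kronecker product of an output Hessian and an input auto-correlation. For a two-layer network at initialization, they proved that the two matrices share their top $c-1$ eigenspace and that an eigengap follows it. They left training open. We extend their theorem to every layer of a network of any fixed depth, uniformly over weights at vanishing relative distance from initialization, subject to an explicit condition on the softmax curvature. This radius is optimal, and we verify the condition along gradient flow. For the first layer we prove the conjecture itself with no randomness in the weights. In the dimension regime of Wu et al., it holds for every network with subexponential weights and a bounded loss that is not exponentially close to chance. The error rate is sharp. The eigengap is more fragile: we exhibit a task on which it is absent at every minimizer of the loss with small weight decay.

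## 1 Introduction

The Hessian of the loss determines which step sizes are stable and which minima are flat. For a classifier with $c$ classes it typically has about $c$ outlying eigenvalues (Sagun et al., 2017; Papyan, 2019). Wu et al. (2020) explained this by a *decoupling conjecture*, according to which each layer-wise Hessian is nearly a Kronecker product.

Their main result, the *decoupling theorem* (Theorem 4.1 there), treats the first layer of a two-layer ReLU network of width $n$ with Gaussian weights. The inputs are rectified Gaussians of dimension $d=n^{1+\alpha}$. As $n\to\infty$, the top $c-1$ eigenspaces of the Hessian and of the Kronecker product have overlap tending to 1, and $\lambda_c/\lambda_{c-1}\to0$. Wu et al. name the behavior during training as a major open problem. We ask:

<p align="center"><i>Which parts of this structure survive training, and for how long?</i></p>

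There are two obstacles. Trained weights are not Gaussian. Also, the softmax may saturate. The Hessian is then small and is carried by the few inputs near the decision boundary, so estimates for typical inputs do not control relative errors.

### 1.1 Outline

**Decoupling for Arbitrary Weights:** Section 3 bounds the relative decoupling error of the first layer by $C\sqrt{(n+\Lambda)/d}$. Here $\Lambda$ is logarithmic in the dimension, the weights and the inverse distance of the loss from chance. At depth two the term $n$ can be dropped, and at depth three it cannot. The bound applies to exponentially long training runs, however much the features change.

**The Decoupling Theorem During Training:** Section 4 proves both conclusions of the decoupling theorem, with rates, in all layers and on a whole neighborhood of initialization. When $d=n^{1+\alpha}$, this covers gradient flow up to time $o(n)$ for any labels with non-vanishing class frequencies. For noisy labels, no relation between $n$ and $d$ is needed.

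**Loss of the Eigengap:** Section 5 shows that the radius of this neighborhood is optimal. It also shows that training to a minimum can remove the eigengap while decoupling remains accurate.

### 1.2 Related Works

**Hessians of random networks:** LeCun et al. (1991) traced a large eigenvalue to the nonzero mean of the inputs. Karakida et al. (2019) study outliers of the Fisher matrix in deep random networks, and for squared loss they identify the top eigenvectors with mean gradients. Our closed form for the top eigenspace is the softmax analogue, evaluated at trained weights. Dong et al. (2025) prove near block-diagonality at initialization when there are many classes.

**Hessians during training:** Jacot et al. (2020) compute limiting spectral moments in the kernel regime. Ben Arous et al. (2023, 2025) follow outliers along SGD for models of bounded width on Gaussian mixtures. Montanari and Wang (2026) relate outliers to feature learning. Sabanayagam et al. (2023) observe that more complex decision boundaries come with more outliers, and Theorem 5.2 is a rigorous result of this kind.

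**Kronecker factorization:** The approximation goes back to Heskes (2000) and to Martens and Grosse (2015), who express its error through cumulants. Lugherini and Hosseini (2026) decompose the error exactly and measure it on trained models. We know of no earlier proof that the relative spectral error vanishes for trained nonlinear networks.

**Proof techniques:** We borrow the counting of ReLU sign changes from Allen-Zhu et al. (2019), and Gaussian conditioning from Yang (2019) and Arora et al. (2019). Functional inequalities force large gradients in Bubeck and Sellke (2021) and control Fisher-type matrices in Zahm et al. (2022). We use them in a similar way to bound Hessians from below.

## 2 Preliminaries and Notations

**Basic Notations:** We write $\|\cdot\|$ for Euclidean and spectral norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. A bar denotes expectation over the input at fixed weights. Constants $C$ may change from line to line. They are absolute in Theorem 3.1, Proposition 3.3 and their proofs. Elsewhere they depend only on $c$ and the depth.

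**Data:** Let $\sigma$ be the ReLU. As in Wu et al., the input is $x=\sigma(g)$ with $g\sim N(0,I_d)$. Then
$$\mu:=\mathbb Ex=\frac{\mathbf 1}{\sqrt{2\pi}},\qquad X:=\mathbb Exx^\top=\mu\mu^\top+\frac{\pi-1}{2\pi}I,\qquad \mathbb E\|x\|^2=\frac d2 .$$
The label $y\in[c]$, where $c\ge2$, has an arbitrary joint law with $x$.

**Neural Networks:** The parameters are $\theta=(W_1,\dots,W_L)$, with $L\ge2$, $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $n_0=d$ and $n_L=c$. Put
$$h_1=x,\quad u_l=W_lh_l,\quad h_{l+1}=\sigma(u_l),\quad z=u_L,\quad p=\operatorname{softmax}(z),\quad \mathcal L(\theta)=-\mathbb E\log p_y .$$
Let $K=\prod_l\|W_l\|$ and $\beta=\min_k\bar p_k$. If every class has probability at least $\pi_0$, Jensen's inequality conditional on $y=k$ gives
$$\beta\ge\pi_0e^{-\mathcal L/\pi_0}.\tag{1}$$

**Hessians:** Let $A=\operatorname{diag}(p)-pp^\top$ and $D_l=\operatorname{diag}(\mathbb 1[u_l>0])$. The Jacobians $G_l=\partial z/\partial u_l$ are given by $G_L=I$ and $G_l=G_{l+1}W_{l+1}D_l$. The output Hessian at one input is $M_l=G_l^\top AG_l$. Following Wu et al., the layer-wise Hessian and its approximation are
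$$H_l=\mathbb E[M_l\otimes h_lh_l^\top],\qquad \widehat H_l=\bar M_l\otimes\mathbb E[h_lh_l^\top].$$
Both act on matrices $V\in\mathbb R^{n_l\times n_{l-1}}$. Their quadratic forms are
$$\mathbb E\|A(x)^{1/2}G_l(x)Vh_l(x')\|^2,\tag{2}$$
where $x'=x$ for $H_l$, and $x'$ is an independent copy of $x$ for $\widehat H_l$. The *decoupling error* is $\|H_l-\widehat H_l\|/\|H_l\|$.

**Training:** The Gaussian initialization $\theta^0$ has independent $N(0,1/n_{l-1})$ entries in layer $l$. The map $z\mapsto-\log p_y$ is $\sqrt2$-Lipschitz, and $\|z\|^2$ has mean $c2^{-L}$ over $(x,\theta^0)$. Hence $\mathcal L(\theta^0)$ is bounded in probability.

Gradient flow $\dot W_l=-\alpha_l\nabla_{W_l}\mathcal L$ from $\theta^0$ decreases the loss. By the energy identity and Cauchy–Schwarz,
$$\mathcal L(\theta^t)\le\mathcal L(\theta^0),\qquad \sum_l\alpha_l^{-1}\|W_l^t-W_l^0\|_F^2\le t\,\mathcal L(\theta^0).\tag{3}$$
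Our statements about gradient flow hold for every path satisfying (3).

**Definition 2.1 (Subspace Overlap).** Two $k$-dimensional subspaces with orthonormal bases $U,U'$ have overlap $\|U^\top U'\|_F^2/k$.

## 3 Decoupling Conjecture for Arbitrary Weights

The conjecture asserts that the decoupling error is small. In the first layer this needs no model of how the weights were obtained.

**Theorem 3.1.** *Take any depth, widths, number of classes and weights such that $\gamma:=\min\{1,|\mathcal L(\theta)-\log c|\}>0$. Put*
$$\Lambda=\log\frac{2d(1+K)}{\beta\gamma},\qquad \varepsilon=\sqrt{\frac{n_1+\Lambda}{d}} .$$
*If $L=2$, one may instead take $\varepsilon=c\sqrt{\Lambda/d}$. Whenever $\varepsilon\le1/C$,*
$$\|H_1-\widehat H_1\|\le C\varepsilon\|H_1\| .$$
*Consequently, if $\lambda_k(H_1)-\lambda_{k+1}(H_1)\ge\Gamma\|H_1\|$ with $\Gamma>0$, the top $k$ eigenspaces of $H_1$ and $\widehat H_1$ have overlap at least $1-C\varepsilon^2/\Gamma^2$.*

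**Corollary 3.2.** *Fix $c$, $L$ and a positive lower bound on the class probabilities. Let all hidden widths equal $n$, and let $d\to\infty$ with either $n=o(d)$, or $L=2$ and $n=e^{o(d)}$. Let $1\le T=e^{o(d)}$, and run gradient flow with any learning rates $\alpha_l\le T$. Then the first-layer decoupling error tends to 0 in probability, uniformly over all $t\le T$ with $|\mathcal L(\theta^t)-\log c|\ge1/T$.*

Thus, once the loss is slightly below chance, decoupling holds for the rest of the run. Both terms in $\varepsilon$ are necessary.

**Proposition 3.3.** *Let $c=2$.*

*(a) For $2\le s\le\sqrt{d-1}$, there are labels and a two-layer network with $n_1=1$, $\beta\ge1/C$, $\gamma=1$ and $K\le e^{Cs^2}$ whose first-layer decoupling error is at least $s/(C\sqrt d)$. The same is true with $K\le2$ and $\gamma\ge e^{-Cs^2}$.*

*(b) For $C\le n\le d$, there are labels and a three-layer network with $n_1=n$, $K\le C$ and $\beta,\gamma\ge1/C$ whose first-layer decoupling error is at least $\sqrt{n/d}/C$. This network is a global minimizer of $\mathcal L$.*

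**Proof Sketch for Theorem 3.1.** The Poincaré inequality and homogeneity show that a network whose loss differs from chance cannot have a very small output Hessian. Events of probability $e^{-C\Lambda}$ may therefore be ignored. Outside such events, the projection of $x-\mu$ onto the row space of a test matrix has length $O(\sqrt{n_1+\Lambda})$, while $\|\mu\|\asymp\sqrt d$. At depth two, nonnegativity of the gates lets us treat each row separately. Full proofs are in Appendices A.3 and B.1.

## 4 Hessian Structure for Deep ReLU Networks During Training

**Problem Setting and Notations.** Fix $c$ and $L$, let all hidden widths equal $n$, and put $m=\min(n,d)$. Define
$$\mathcal B(\delta)=\big\{\theta:\ \mathbb E\|(W_1-W_1^0)x\|^2\le\delta^2n,\ \ \|W_l-W_l^0\|\le\delta\ \text{ for } l\ge2\big\}.$$
The radius $\delta$ is relative, because $\|W_1^0x\|\asymp\sqrt n$ and $\|W_l^0\|\asymp1$ for $l\ge2$. Inside this set the logits can change by order $\delta\sqrt n$, so the softmax can saturate. At the current weights $\theta$, put
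$$\kappa=\frac{\operatorname{tr}\bar A}{\lambda_{c-1}(\bar A)},\qquad H_l^*=(\bar G_l^\top\bar A\,\bar G_l)\otimes\bar h_l\bar h_l^\top,\qquad \mathcal S_l=\{\bar G_l^\top a\,\bar h_l^\top: a\perp\mathbf 1\}.$$
For $c=2$ we always have $\kappa=1$.

**Theorem 4.1.** *Let $\delta\ge0$ and $q\ge1$ satisfy $\rho:=q(\delta^2+1/m)\le1/C$. With probability at least $1-Ce^{-\sqrt m}$ over $\theta^0$, the following hold simultaneously for all layers $l$ and all $\theta\in\mathcal B(\delta)$ with $\operatorname{tr}\bar A\ge e^{-q}$.*

*(a) $\|H_l-H_l^*\|+\|\widehat H_l-H_l^*\|\le C\rho^{1/8}\|H_l\|$.*

*(b) $\lambda_c(H_l)\le C\rho^{1/4}\lambda_1(H_l)$ and $\lambda_c(H_l)\le C\kappa\rho^{1/4}\lambda_{c-1}(H_l)$.*

*(c) The top $c-1$ eigenspace of $H_l$, that of $\widehat H_l$, and $\mathcal S_l$ have pairwise overlaps at least $1-C\kappa^2\rho^{1/4}$.*

The $c\times c$ matrix $\bar A$ can be controlled by the loss, which gives the following.

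**Corollary 4.2.** *Fix $\pi_0>0$, let $n,d\to\infty$, and run gradient flow with the neural tangent rates $\alpha_l=1/n_{l-1}$. Assume one of the following:*

1. *$\Pr(y=k\mid x)\ge\pi_0$ for all $k,x$, and $T=o(n)$;*
2. *$\Pr(y=k)\ge\pi_0$ for all $k$, $n=O(d)$, and $T=o(n)$;*
3. *$\Pr(y=k)\ge\pi_0$ for all $k$, $c=2$, $\log n=o(d)$, and $T=o(n/\log n)$.*

*Then, in probability and uniformly over $t\le T$ and all layers, the decoupling error and $\lambda_c(H_l)/\lambda_{c-1}(H_l)$ tend to 0, and the overlaps in (c) tend to 1.*

**Remark.** Hessians do not depend on the labels. So case 1 with $t=0$, $L=2$, $l=1$ and $d=n^{1+\alpha}$ is the decoupling theorem. In that case our eigenspace involves $\bar G_1=W_2\bar D_1$. Wu et al. replace $\bar D_1$ by $I/2$. We keep it because the entries of $W_1^0\mu$ have law $N(0,1/(2\pi))$ for every $d$, so the gates are biased. Our proof uses none of their lemmas.

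**Proof Sketch for Theorem 4.1.** The proof, in Appendices A.4–A.6, has three parts.

**(1) Stability.** At almost every input, the initial Jacobians change little under any small perturbation of the weights or of the input.

**(2) Concentration.** By Gaussian isoperimetry, stability implies that $G_lv$ is close to its mean for each fixed $v$. The exceptional probability is much smaller than $\operatorname{tr}\bar A$, which handles saturation.

**(3) Comparison.** We may then replace $G_l$ and $h_l$ by their means in (2). This turns both $H_l$ and $\widehat H_l$ into $H_l^*$, which has rank $c-1$.

## 5 Loss of the Eigengap

The requirement $\delta\to0$ cannot be weakened.

**Proposition 5.1.** *Let $L=2$ and fix $\delta\in(0,1]$. For all large $n$ and $d$, with probability at least $1/2$, some $\theta\in\mathcal B(\delta)$ satisfies $\mathcal L(\theta)\le C$, $\lambda_{c-1}(\bar A)\ge1/C$ and $\lambda_c(H_1)\ge\delta^2\lambda_1(H_1)/C$.*

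The eigengap can also be absent at the end of training, in the architecture of Wu et al.

**Theorem 5.2.** *Let $L=2$, $n\ge c$ and $d\ge C$. Draw $y$ from $p^*(x)=\operatorname{softmax}(z^*)$, where $z^*=e_1\sum_{i\le c}\sigma(x_i-x_{c+1})$. For $0<\nu\le1/C$, every global minimizer of $\mathcal L+\nu(\|W_1\|_F^2+\|W_2\|_F^2)$ satisfies*
$$\frac{\|H_1-\widehat H_1\|}{\|H_1\|}\le C\sqrt{\frac{\log d}{d}},\qquad \frac{\lambda_c(H_1)}{\lambda_{c-1}(H_1)}\ge\frac{\lambda_c(H_1)}{\lambda_1(H_1)}\ge\frac1C .$$

Here $H_1$ does not include the regularizer. The proofs are in Appendix B.2.

## 6 Limitations and Conclusions

Kronecker structure in the first layer comes from the data and persists for essentially arbitrary weights. The eigengap at $c-1$ persists near initialization and can be lost afterwards.

Like the decoupling theorem, our results concern population Hessians and rectified Gaussian inputs. Theorem 3.1 covers only the first layer. We do not claim that the exponents in Theorem 4.1 are optimal, or that gradient flow itself loses the eigengap at time of order $n$. For $c\ge3$, noiseless labels and $n\gg d$, the argument for case 3 of Corollary 4.2 gives decoupling and $\lambda_c/\lambda_1\to0$, but it does not give $\lambda_c/\lambda_{c-1}\to0$.

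## A Main Proof

### A.1 Preliminaries

We use the following standard facts.

**(F1)** For Lipschitz $f$ and standard Gaussian $g$,
$$\operatorname{Var}f(g)\le\mathbb E\|\nabla f\|^2,\qquad \Pr(f>\mathbb Ef+t)\le e^{-t^2/(2\operatorname{Lip}(f)^2)}.$$
The $r$-neighborhood of a Borel set of Gaussian measure at least $1/2$ has measure at least $1-e^{-r^2/2}$ (Boucheron et al., 2013).

**(F2)** For $a\le b$, all singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** The top $k$ eigenspaces of symmetric matrices $P,P'$ satisfy
$$1-\text{overlap}\le\frac{4\|P-P'\|^2}{(\lambda_k(P)-\lambda_{k+1}(P))^2}$$
(Yu et al., 2015). Also, $\sqrt{1-\text{overlap}}$ is a metric, since it is a multiple of the Frobenius distance between projections.

**(F4)** For Lipschitz $u$, $\nabla\sigma(u)=\mathbb 1[u>0]\nabla u$ almost everywhere. So with $J=G_1W_1$ we have $\partial z/\partial g=J\operatorname{diag}(\mathbb 1[g>0])$ almost everywhere. Moreover $z=Jx$, $\|J\|\le K$ and $\partial p/\partial z=A$.

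**(F5)** We have
$$v^\top Av=\min_t\sum_kp_k(v_k-t)^2=\sum_{j<k}p_jp_k(v_j-v_k)^2 .$$
Hence $0\preceq A\preceq I$ and $A\mathbf 1=0$. For $v\perp\mathbf 1$, it follows that $v^\top Av\ge\|v\|^2\min_kp_k$.

**Lemma A.1.** *Let $P,P^*\succeq0$ satisfy $|\langle V,PV\rangle^{1/2}-\langle V,P^*V\rangle^{1/2}|\le\Delta$ for all unit $V$. Then $|\lambda_j(P)^{1/2}-\lambda_j(P^*)^{1/2}|\le\Delta$ for all $j$, and $\|P-P^*\|\le\Delta(2\|P^*\|^{1/2}+\Delta)$.*

*Proof.* The first claim follows from the min–max formula. For the second, factor the difference of squares. ∎

**Lemma A.2.** *Let $0\le w\le R$ and $F\ge0$ be random variables. Suppose that $a\ge0$ and $\Pr(F>a+t)\le2e^{-t^2/2}$ for all $t\ge0$. Then for every $b\ge0$,*
$$\mathbb E[wF^2]\le(2a^2+4b)\,\mathbb Ew+8Re^{-b}.$$

*Proof.* We have $F^2\le2a^2+4b+2Y$, where $Y=((F-a)_+^2-2b)_+$. Moreover $\mathbb EY\le\int_{2b}^\infty2e^{-t/2}dt=4e^{-b}$. ∎

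### A.2 Lower Bounds on the Curvature

**Lemma A.3.** *For arbitrary weights:*

*(a) $\Phi:=\mathbb E\|A^{1/2}J\|_F^2\ge\beta^2\gamma^2/(4d(1+K)^2)$.*

*(b) $\lambda_{c-1}(\bar A)\ge\beta/(1+K^2)$.*

*(c) If $\Pr(y=k\mid x)\ge\pi_0$ for all $k,x$, then $\lambda_{c-1}(\bar A)\ge\frac12e^{-2\mathcal L/\pi_0}$.*

*Proof.* (a) By (F1) and (F4), $\sum_k\operatorname{Var}p_k\le\mathbb E\|AJ\|_F^2\le\Phi$. By Chebyshev's inequality, the event $\Omega=\{\min_kp_k\ge\beta/2\}$ fails with probability at most $4\Phi/\beta^2$.

Let $z^\circ$ be the projection of $z$ onto $\mathbf 1^\perp$. We always have $\|z^\circ\|\le K\|x\|$. On $\Omega$, (F5) and $z=Jx$ give
$$\tfrac\beta2\|z^\circ\|^2\le z^\top Az\le\|A^{1/2}J\|_F^2\|x\|^2 .$$
The loss at one input is a $\sqrt2$-Lipschitz function of $z^\circ$ that equals $\log c$ at 0. Applying Cauchy–Schwarz on $\Omega$ and on its complement,
$$\gamma\le\sqrt2\,\mathbb E\|z^\circ\|\le\sqrt d\left(\sqrt{2\Phi/\beta}+2K\sqrt\Phi/\beta\right)\le2(1+K)\sqrt{d\Phi}/\beta .$$

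(b) Let $v\perp\mathbf 1$ be a unit vector. The law of total variance gives
$$\beta\le\min_t\sum_k\bar p_k(v_k-t)^2=v^\top\bar Av+\operatorname{Var}(v^\top p).$$
By (F1) and (F4), $\operatorname{Var}(v^\top p)\le\mathbb E\|J^\top Av\|^2\le K^2v^\top\bar Av$.

(c) We have $\mathcal L\ge\pi_0\mathbb E[-\log\min_kp_k]$. By Markov's inequality, $\min_kp_k\ge e^{-2\mathcal L/\pi_0}$ with probability at least $1/2$. Now apply (F5). ∎

### A.3 Structure of the First-Layer Hessian for Arbitrary Weights

**Proof of Theorem 3.1.** Write $M=M_1$ and $R=\prod_{l\ge2}\|W_l\|^2$, so that $\|M\|\le R$. Since
$$\Phi=\operatorname{tr}(W_1^\top\bar MW_1)\le d\|W_1\|^2\|\bar M\|,$$
Lemma A.3(a) shows that $\bar M\ne0$ and
$$R/\|\bar M\|\le dK^2/\Phi\le e^{4\Lambda}.\tag{4}$$
Also $\Lambda\ge1$, because $\beta\le1/2$. Put $\xi=x-\mu$. We claim that for $\|V\|_F=1$,
$$Q(V):=\mathbb E\|M^{1/2}V\xi\|^2\le Cd\varepsilon^2\|\bar M\|.\tag{5}$$

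*Any depth.* Let $\Pi$ project onto the row space of $V$, which has dimension at most $n_1$. Then $\|M^{1/2}V\xi\|^2\le wF^2$, where $w=\|M^{1/2}V\|_F^2$ and $F=\|\Pi\xi\|$. We have $w\le R$ and $\mathbb Ew\le\|\bar M\|$. The function $F$ is 1-Lipschitz in $g$, and $\mathbb EF\le\sqrt{n_1}$. Lemma A.2 with $b=4\Lambda$, together with (4), gives
$$Q(V)\le(2n_1+16\Lambda+8)\|\bar M\|.$$

*Depth two.* Write the rows of $V$ as $r_iv_i^\top$, with $r_i\ge0$ and $\|v_i\|=1$. Put $\zeta_i=v_i^\top\xi$, and let $\chi_i\in\{0,1\}$ be the $i$th diagonal entry of $D_1$. By (F5), $Q(V)$ is the sum over $j<k$ of
$$Q_{jk}=\mathbb E\Big[p_jp_k\Big(\sum_ia_ir_i\chi_i\zeta_i\Big)^2\Big],\qquad a=W_2^\top(e_j-e_k).$$
Expand the square and use $|\zeta_i\zeta_{i'}|\le(\zeta_i^2+\zeta_{i'}^2)/2$. By (F1), $\Pr(|\zeta_i|>t)\le2e^{-t^2/2}$. Applying Lemma A.2 to each term, with weight $p_jp_k\chi_i\chi_{i'}\le1$, gives
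$$Q_{jk}\le16\Lambda\,\mathbb E\Big[p_jp_k\Big(\sum_i|a_i|r_i\chi_i\Big)^2\Big]+8e^{-4\Lambda}\|a\|^2 .$$
By (F5), the expectation is at most $o^\top\bar Mo$, where $o_i=\operatorname{sign}(a_i)r_i$ and $\|o\|\le1$. Since $\|a\|^2\le2R$, we get $Q_{jk}\le32\Lambda\|\bar M\|$. Summing over pairs proves (5).

*Conclusion.* Let $P^*=\bar M\otimes\mu\mu^\top$, which has norm $d\|\bar M\|/(2\pi)$. By (5) and the triangle inequality in $L^2$, Lemma A.1 applies to $H_1$ and $P^*$ with $\Delta=C\varepsilon\|P^*\|^{1/2}$. Also $\|\widehat H_1-P^*\|\le\|\bar M\|\le C\varepsilon^2\|P^*\|$. For small $\varepsilon$ we obtain $\|H_1\|\ge\|P^*\|/2$ and the stated bound. The overlap bound follows from (F3). ∎

**Proof of Corollary 3.2.** By (3), $\|W_l^t\|\le\|W_l^0\|_F+T\sqrt{\mathcal L(\theta^0)}$, and $\|W_l^0\|_F^2$ has mean $n_l$. By (1) and (3), $\sup_t\log(1/\beta)$ is bounded in probability. Hence $\Lambda/d\to0$ in probability, uniformly over the stated times. Apply Theorem 3.1. ∎

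### A.4 Properties of the Initial Weight Matrices

In the setting of Theorem 4.1, put
$$\omega^2=\delta^2+1/m,\qquad \tau=\rho^{3/10},\qquad s=\tau^{3/2},\qquad \psi=\sqrt{\tau\log(1/\tau)},\qquad \eta=\rho^2e^{-2q}.$$
We take $\rho$ small enough in terms of $c$ and $L$. Then $m\ge1/\rho$ is large, and
$$2\delta\le s\le\psi\le C\rho^{1/8},\qquad \tau m\ge m^{7/10},\qquad \min\{\tau m,\ s^2/\omega^2\}\ge q\rho^{-1/10}.$$
In particular, each of the finitely many bounds below of the form $Ce^{-\tau m/C}$ or $Ce^{-s^2/(C\omega^2)}$ is at most $\eta$.

Call an input *regular* if the following hold at $\theta^0$, for a suitable constant $C_0=C_0(c,L)$.

- **(R1)** $\|h_l\|^2\le C_0n_{l-1}$ for $l\le L$.
- **(R2)** For $l<L$, at most $C_0\tau n$ coordinates of $u_l$ lie in $[-\tau,\tau]$.
- **(R3)** For $l<L$, any set of at most $\tau n$ columns of $B_l:=G_{l+1}W_{l+1}$ forms a matrix of norm at most $C_0\psi$.

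Call a pair $(x,x')$ *good* if both inputs are regular and, at $\theta^0$:

- **(R4)** $\langle h_l(x),h_l(x')\rangle\ge n_{l-1}/C_0$ and $a^\top G_l(x)G_l(x')^\top a\ge1/C_0$, for all $l\le L$ and all unit $a$.

**Lemma A.4.** *With probability at least $1-Ce^{-\sqrt m}$ over $\theta^0$, we have $\|W_1^0\|\le3\sqrt{n/m}$ and $\|W_l^0\|\le3$ for $l\ge2$, and two independent inputs form a good pair with probability at least $1-\eta$.*

*Proof.* The norm bounds follow from (F2). For the last claim we work under the joint law of $(\theta^0,x,x')$ and drop the superscript 0. It suffices to show that the pair fails to be good with probability at most $f=Ce^{-\tau m/C}$. Indeed, by Markov's inequality, the failure probability given $\theta^0$ then exceeds $\sqrt f$ with probability at most $\sqrt f$. Every estimate below has an exceptional probability of the form $Ce^{-\tau m/C}$.

*Forward pass.* Bernstein's inequality gives (R1) and the first part of (R4) for $l=1$. Suppose they hold at a layer $l<L$. Given the inputs and the earlier layers, the pairs $(u,u')=(u_{l,i}(x),u_{l,i}(x'))$ are i.i.d. centered Gaussian vectors. Their variances lie in $[1/C,C]$ and their correlation is positive. Increasing functions of $u$ and of $u'$ are therefore positively correlated, so
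$$\Pr(u>0,u'>0)\ge\tfrac14,\qquad \mathbb E\sigma(u)\sigma(u')\ge1/C .$$
Also $\Pr(|u|\le\tau)\le C\tau$, and likewise for $u'$. The Bernstein and Chernoff inequalities now give the induction hypothesis at layer $l+1$, property (R2), and
$$t_l:=\operatorname{tr}\big(D_l(x)D_l(x')\big)/n\ge1/5 .$$

*Resampling.* For $l\ge2$, let $\Pi_l$ project onto the span of $h_l(x)$ and $h_l(x')$. Let $U_l$ be an independent copy of $W_l$, and put
$$\widetilde W_l=W_l(I-\Pi_l)+U_l\Pi_l,\qquad E_l=W_l-\widetilde W_l=(W_l-U_l)\Pi_l .$$
Given the inputs and all $W_j,U_j$ with $j<l$, the matrix $\widetilde W_l$ has the law of $W_l$ and is independent of $W_l\Pi_l$. The two forward passes use $W_l$ only through $W_l\Pi_l$. Hence the $\widetilde W_l$ are independent Gaussian matrices, jointly independent of both forward passes. By (F2), the matrices $W_l,U_l,\widetilde W_l$ with $l\ge2$ have norm at most 3.

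For either input, define $\widetilde G_L=I$, $\widetilde B_l=\widetilde G_{l+1}\widetilde W_{l+1}$ and $\widetilde G_l=\widetilde B_lD_l$. We claim that $\|\widetilde G_jE_j\|\le C\sqrt\tau$ for $2\le j\le L$.

- For $j=L$, this matrix is the $c\times n$ Gaussian matrix $W_L-U_L$ times an independent projection of rank at most 2.
- For $j<L$, it is $\widetilde W_L$ times an independent matrix of rank at most 2 and norm at most $C$.

In both cases (F2) with $t=\sqrt{\tau n}$ proves the claim. Since
$$B_l-\widetilde B_l=(G_{l+1}-\widetilde G_{l+1})W_{l+1}+\widetilde G_{l+1}E_{l+1},$$
downward induction gives
$$\|G_l-\widetilde G_l\|\le\|B_l-\widetilde B_l\|\le C\sqrt\tau.\tag{6}$$

*Backward pass.* Fix $l<L$, and condition on the forward passes and on $\widetilde W_{l+2},\dots,\widetilde W_L$. Let the rows of $O$ be an orthonormal basis of the span of the rows of $\widetilde G_{l+1}(x)$ and $\widetilde G_{l+1}(x')$. Then $Z=O\widetilde W_{l+1}$ has at most $2c$ rows and i.i.d. $N(0,1/n)$ entries. For both inputs, $\widetilde B_l=\widetilde G_{l+1}O^\top Z$.

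There are at most $(e/\tau)^{\tau n}$ sets of at most $\tau n$ columns. By (F2) with $t=C\psi\sqrt n$ and a union bound, all the corresponding submatrices of $Z$ have norm at most $C\psi$. Together with (6), this proves (R3).

Next apply (F2) to the $t_ln$ columns that are active for both inputs. This gives $\|ZD_l(x)D_l(x')Z^\top-t_lI\|\le C\sqrt\tau$, and so
$$\big\|\widetilde G_l(x)\widetilde G_l(x')^\top-t_l\,\widetilde G_{l+1}(x)\widetilde G_{l+1}(x')^\top\big\|\le C\sqrt\tau .$$
Iterating and using (6), we find that $G_l(x)G_l(x')^\top$ is within $C\sqrt\tau$ of $t_l\cdots t_{L-1}I$. The product is at least $5^{-L}$, which proves (R4). The case $l=L$ is trivial. ∎

### A.5 Concentration of the Jacobians Near Initialization

Fix $\theta^0$ as in Lemma A.4 and any $\theta\in\mathcal B(\delta)$. From now on only the inputs are random, so the conclusions hold for all such $\theta$ at once. A superscript 0 marks quantities computed at $\theta^0$.

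Since $X\succeq I/3$, we have $\|W_1-W_1^0\|_F^2\le3\delta^2n$. Therefore
$$\|W_1\|\le C\omega\sqrt n,\qquad \|G_l\|\le C,\qquad \operatorname{Lip}(g\mapsto h_l)\le C\omega\sqrt{n_{l-1}}.\tag{7}$$
For $l=1$, the last bound holds because $\omega\sqrt d\ge1$.

**Lemma A.5.** *Let $x$ be regular, and let $\tilde x$ satisfy $\|W_1\tilde x-W_1^0x\|\le2s\sqrt n$. Then $\|u_l(\tilde x)-u_l^0(x)\|\le Cs\sqrt n$ for $l<L$, and $\|G_l(\tilde x)-G_l^0(x)\|\le C\psi$ for $l\le L$.*

*Proof.* We omit the arguments. For $l\ge2$,
$$u_l-u_l^0=W_l(h_l-h_l^0)+(W_l-W_l^0)h_l^0 .$$
The first claim follows by induction, using (R1) and $\delta\le s$.

A gate can change only if $|u^0_{l,i}|\le\tau$ or $|u_{l,i}-u^0_{l,i}|\ge\tau$. By (R2), at most $C_0\tau n+Cs^2n/\tau^2\le C\tau n$ gates change. Split them into a bounded number of sets of size at most $\tau n$. Then (R3) gives $\|B_l^0(D_l-D_l^0)\|\le C\psi$. The second claim now follows by downward induction from
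$$G_l-G_l^0=(G_{l+1}W_{l+1}-G_{l+1}^0W_{l+1}^0)D_l+B_l^0(D_l-D_l^0).\qquad∎$$

**Lemma A.6.** *For every layer $l$:*

*(a) $\|\bar h_l\|^2\ge n_{l-1}/C$ and $I/C\preceq\bar G_l\bar G_l^\top\preceq CI$.*

*(b) For every unit vector $v$, $\Pr\big(\|(G_l-\bar G_l)v\|>C\psi\big)\le C\eta$.*

*Proof.* Let $\mathcal R$ be the set of regular inputs with $\|(W_1-W_1^0)x\|\le s\sqrt n$. This norm has mean at most $s\sqrt n/2$ and is $\omega\sqrt{3n}$-Lipschitz in $g$. By (F1), it exceeds $s\sqrt n$ with probability at most $\eta$. So $\Pr(x\notin\mathcal R)\le2\eta$.

(a) With probability at least $1-3\eta$, an independent pair is good and both inputs lie in $\mathcal R$. Apply Lemma A.5 to each of the two inputs, with $\tilde x$ equal to that input. It shows that (R4) also holds at $\theta$, with $2C_0$ in place of $C_0$. For every other pair, $\langle h_l(x),h_l(x')\rangle\ge0$ and $\|G_l\|\le C$. The claim follows by averaging, because
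$$\|\bar h_l\|^2=\mathbb E\langle h_l(x),h_l(x')\rangle,\qquad \|\bar G_l^\top a\|^2=\mathbb E\,a^\top G_l(x)G_l(x')^\top a .$$

(b) Fix $k\in[c]$. Let $f(g)=e_k^\top G_l(\sigma(g))v$, and let $f_0$ be a median of $f$. By (7) we can choose $r=s/(C\omega)$ with $\|W_1\|r\le s\sqrt n$. Suppose that $\sigma(g)\in\mathcal R$ and $\|\tilde g-g\|\le r$. Applying Lemma A.5 with $\tilde x=\sigma(g)$ and with $\tilde x=\sigma(\tilde g)$ gives $|f(\tilde g)-f(g)|\le C\psi$.

By (F1), except with probability $2e^{-r^2/2}\le\eta$, the point $g$ is within distance $r$ of both $\{f\le f_0\}$ and $\{f\ge f_0\}$. Hence $|f-f_0|\le C\psi$ with probability at least $1-3\eta$. As $|f|\le C$ and $\eta\le\psi$, we also have $|\mathbb Ef-f_0|\le C\psi$. A union bound over $k$ finishes the proof. ∎

### A.6 Structure of the Layer-wise Hessians During Training

**Proof of Theorem 4.1.** Drop the layer index and let $\|V\|_F=1$. Let $x'$ be either $x$ or an independent copy, and put
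$$\xi=G(x)Vh(x')-\bar GV\bar h=G(x)V(h(x')-\bar h)+(G(x)-\bar G)V\bar h .$$
By (7) and Lemma A.6(a), $h$ is $C\omega\|\bar h\|$-Lipschitz in $g$. So is $F=\|V(h-\bar h)\|$. The Poincaré inequality, applied to each row of $V$, gives $\mathbb EF^2\le C\omega^2\|\bar h\|^2$. By (F1), $\Pr(F>s\|\bar h\|)\le\eta$ and $\mathbb EF^4\le C\|\bar h\|^4$. Together with Lemma A.6(b), this yields
$$\Pr(\|\xi\|>C\psi\|\bar h\|)\le C\eta,\qquad \mathbb E\|\xi\|^4\le C\|\bar h\|^4 .$$
Off the exceptional event we use $\xi^\top A\xi\le\|\xi\|^2\operatorname{tr}A$. On it we use Cauchy–Schwarz. Since $\sqrt\eta=\rho e^{-q}\le\rho\operatorname{tr}\bar A$,
$$\mathbb E\,\xi^\top A(x)\xi\le C\|\bar h\|^2\big(\psi^2\operatorname{tr}\bar A+\sqrt\eta\big)\le C\rho^{1/4}N,\qquad N:=\|\bar h\|^2\operatorname{tr}\bar A .$$

The quadratic form of $H^*$ is $\mathbb E\|A^{1/2}\bar GV\bar h\|^2$. By (2) and the triangle inequality in $L^2$, Lemma A.1 applies to both $(H,H^*)$ and $(\widehat H,H^*)$, with $\Delta^2=C\rho^{1/4}N$.

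By Lemma A.6(a) and (F5), $H^*$ has rank $c-1$ and range $\mathcal S$, and
$$N/C\le\|H^*\|\le CN,\qquad \lambda_{c-1}(H^*)\ge N/(C\kappa).$$
Lemma A.1 gives $\|H\|\ge N/C$, part (a), and $\lambda_c(H)\le\Delta^2$. This also proves the first inequality in (b).

The second inequality in (b) is trivial unless $\kappa\rho^{1/4}$ is below a small constant. In that case Lemma A.1 gives $\lambda_{c-1}(H)\ge\lambda_{c-1}(H^*)/4$, and the inequality follows.

For (c), apply (F3) with $P=H^*$ to both $H$ and $\widehat H$, and use the triangle inequality. ∎

**Proof of Corollary 4.2.** It suffices to work on the event $\mathcal L(\theta^0)\le B$, for an arbitrary fixed $B$. By (3) and $\|X\|\le d$, the path up to time $T$ lies in $\mathcal B(\delta)$ with $\delta^2=TB/n$. Its loss is at most $B$, so $\beta$ is bounded below by (1).

In case 1, Lemma A.3(c) allows $q=O(1)$ and gives $\kappa=O(1)$.

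In case 2, $\|W_1^t\|\le3\sqrt{n/m}+\sqrt{TB/d}=O(1)$, so $K=O(1)$. Lemma A.3(b) then allows $q=O(1)$ and gives $\kappa=O(1)$.

In case 3, $\kappa=1$, and $K\le C\sqrt n$ for large $n$. Lemma A.3(b) allows $q=O(\log n)$.

In each case $\rho\to0$, and Theorem 4.1 applies. ∎

## B Proofs of the Lower Bounds

### B.1 Sharpness of the Decoupling Rate

Write $x_*=d^{-1}\sum_jx_j$. If $\|H_1-\widehat H_1\|\ge t\|\widehat H_1\|$, the decoupling error is at least $t/(1+t)$. It therefore suffices to compare with $\|\widehat H_1\|$.

**Proof of Proposition 3.3(a).** Let the labels be fair coins independent of $x$. For $a>0$, put
$$z=\big(a\,\sigma(w^\top x),\,0\big),\qquad w=e_1-\frac{s}{d-1}\sum_{j\ge2}e_j .$$
Then $\|w\|\le\sqrt2$ and $w^\top\mu=-(s-1)/\sqrt{2\pi}$. The scalar $M_1$ vanishes unless $w^\top x>0$, so $w^\top H_1\mu\ge0$. Since $\mu$ is a top eigenvector of $\widehat H_1$, we have $w^\top\widehat H_1\mu=\|\widehat H_1\|\,w^\top\mu$. Hence, for every $a>0$,
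$$\|H_1-\widehat H_1\|\ge\frac{s-1}{\sqrt{2d}}\,\|\widehat H_1\| .$$

By Markov's inequality, the average of $x_2,\dots,x_d$ is at most 1 with probability at least $1/2$. So $\Pr(w^\top x\ge1)\ge\frac12\Pr(g_1\ge s+1)\ge e^{-Cs^2}$. Moreover
$$\mathcal L-\log2=\mathbb E\log\cosh(z_1/2).$$
The choice $a=1$ gives $K\le2$ and $\gamma\ge e^{-Cs^2}$. Alternatively, choose $a$ by continuity so that $\mathcal L-\log2=1$. Since $\log\cosh t\ge t-\log2$, this value satisfies $a\le4e^{Cs^2}$. In both cases the loss is bounded, so (1) gives $\beta\ge1/C$. ∎

**Proof of Proposition 3.3(b).** Let $k=n-1$, and let $t>0$ be small.

- The first layer computes $v_i=x_i+tx_*$ for $i\le k$, and $v_n=x_*$. All of these are positive when $x\ne0$.
- The second layer has preactivations $\pm(v_i-2tv_n)$ for $i\le k$, and $v_n$.
- The output is $z_1=n^{-1}\big(\sum_{i\le k}|x_i-tx_*|+x_*\big)$ and $z_2=0$.

Then $K\le C$. Draw $y$ from the network's own output $p(x)$, so that the network minimizes $\mathcal L$.

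Let $S=(\operatorname{sign}g_1,\dots,\operatorname{sign}g_k,1)^\top$. As $t\downarrow0$, almost surely
$$M_1\to n^{-2}p_1p_2\,SS^\top\mathbb 1[x\ne0].$$
By dominated convergence, it suffices to prove the bounds for this limit and then take $t$ small. Since $\mathbb ESS^\top=I$ and $\|X\|\le d/2$, we have $\|\widehat H_1\|\le d/(8n^2)$.

For $n\ge C$, both $k^{-1}\sum_{i\le k}x_i$ and $x_*$ lie in $[0.3,0.5]$ with probability at least $1/2$. On this event $z_1\in[0.3,0.5]$. Since $\mathcal L$ is the mean entropy of $p$, it follows that $\beta,\gamma\ge1/C$.

Consider the unit $n\times d$ matrices $V=k^{-1/2}\sum_{i\le k}e_ie_i^\top$ and $V'=e_n\mathbf 1^\top/\sqrt d$. The numbers $S^\top Vx=k^{-1/2}\sum_{i\le k}x_i$ and $S^\top V'x=\sqrt d\,x_*$ are nonnegative. Restricting to the event above gives
$$\langle V,H_1V'\rangle\ge\sqrt{kd}/(Cn^2).$$
On the other hand, $V'X=\|X\|V'$ and $\|V\mathbf 1\|=1$. Hence
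$$|\langle V,\widehat H_1V'\rangle|\le\|\widehat H_1\|/\sqrt d\le\sqrt d/(8n^2).$$
For $n\ge C$ we conclude that $\|H_1-\widehat H_1\|\ge\sqrt{nd}/(Cn^2)\ge\sqrt{n/d}\,\|\widehat H_1\|/C$. ∎

### B.2 Networks Without an Eigengap

**Proof of Proposition 5.1.** For $i\le c$, replace row $i$ of $W_1^0$ by $(e_i-\mathbf 1/d)^\top$, and column $i$ of $W_2^0$ by $\delta e_1/(2\sqrt c)$. Averaged over $\theta^0$, both $\mathbb E\|(W_1-W_1^0)x\|^2$ and $\mathbb E\|z\|^2$ are at most $C$. The removed columns have mean squared Frobenius norm $c^2/n$. By Markov's inequality and (F2), for large $n$ and with probability at least $1/2$,
$$\theta\in\mathcal B(\delta),\qquad \|W_2\|\le4,\qquad \mathbb E\|z\|^2\le C .$$
The last bound implies $\mathcal L\le C$ and, by (F5), $\lambda_{c-1}(\bar A)\ge1/C$.

Neuron $i\le c$ is active exactly when $x_i>x_*$, and $x_*\to1/\sqrt{2\pi}$ in probability. Let $\Omega_i$ be the event that $x_*\ge0.3$, that $\|z\|\le C'$, and that $i$ is the only active neuron among the first $c$. For large $d$ and a large constant $C'$, these disjoint events each have probability at least $1/C$. On each of them $A_{11}\ge1/C$.

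Let $v$ be supported on $[c]$, and put $V=v\mathbf 1^\top/\sqrt d$. On $\Omega_i$,
$$G_1Vx=\frac{\delta\sqrt d\,x_*v_i}{2\sqrt c}\,e_1 .$$
So $\langle V,H_1V\rangle\ge\delta^2d\|v\|^2/C$ on a subspace of dimension $c$. Finally, $\|H_1\|\le\|W_2\|^2\,\mathbb E\|x\|^2\le8d$. ∎

**Proof of Theorem 5.2.** The logits $z^*$ are realized by a network with total squared Frobenius norm $3c$. Its loss $\mathcal L^*<\log c$ and the class probabilities depend only on $c$. Every network satisfies $\mathcal L-\mathcal L^*=\mathbb E\,\mathrm{KL}(p^*\|p)\ge0$. Comparing a minimizer with this network, and using Pinsker's inequality, gives
$$\|W_1\|_F^2+\|W_2\|_F^2\le3c,\qquad \mathcal L\le\mathcal L^*+3c\nu,\qquad \mathbb E|p_1-p_1^*|\le C\sqrt\nu .$$
For small $\nu$ we thus have $K\le C$ and $\beta,\gamma\ge1/C$. Theorem 3.1 at depth two gives the decoupling bound.

For $i\le c$, consider the open set
$$O_i=\{x\in(0,\infty)^{c+1}:\ x_i>x_{c+1}>x_j\ \text{ for all } j\in[c]\setminus\{i\}\}.$$
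Let $v\in\mathbb R^d$ be a unit vector supported on $[c]$. On $O_i$ we have $\partial_vp_1^*=v_i\,p_1^*(1-p_1^*)$. Fix a smooth function $\phi_i\ge0$, compactly supported in $O_i$, with $\int\phi_i\,p_1^*(1-p_1^*)=1$. Put
$$I_i=\mathbb E\int\phi_i\,\partial_vp_1 ,$$
where the integral is over the first $c+1$ coordinates and the expectation is over the others.

On the support of $\phi_i$, the first $c+1$ coordinates of $x$ have a density bounded below. Integration by parts therefore gives
$$|I_i-v_i|=\Big|\mathbb E\int(p_1-p_1^*)\,\partial_v\phi_i\Big|\le C\sqrt\nu .$$
Some $i$ has $|v_i|\ge c^{-1/2}$, and for this $i$ we get $|I_i|\ge1/C$ when $\nu$ is small.

Almost everywhere $\partial_vp_1=e_1^\top AG_1W_1v$, and its square is at most $(W_1v)^\top M_1(W_1v)$. The density bound and Cauchy–Schwarz give
$$(W_1v)^\top\bar M_1(W_1v)\ge I_i^2/C\ge1/C .$$
This holds for every unit $v$ in a subspace of dimension $c$. Hence $\lambda_c(\bar M_1)\ge1/(C\|W_1\|^2)$, while $\lambda_1(\bar M_1)\le\|W_2\|^2$. It follows that
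$$\frac{\lambda_c(\widehat H_1)}{\lambda_1(\widehat H_1)}\ge\frac{\lambda_c(\bar M_1)}{\lambda_1(\bar M_1)}\ge\frac1{CK^2}\ge\frac1C .$$
For $d\ge C$, the decoupling bound and Weyl's inequality transfer this estimate to $H_1$. ∎
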